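\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\dist}{dist}

\title{An Algorithm for Approximating Continuous Functions at the Optimal Rate with an Untrained Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cybenko's theorem guarantees that a network with one hidden layer can approximate any continuous function on a cube. Zaresky-Williams proposed leaving the hidden weight arbitrary and solving for the output weight, but the resulting weight changes with the input. This paper carries out the proposal with a single network. Draw $N$ hidden nodes from any fixed distribution with a density, using the sigmoid, tanh, GELU or another regular analytic activation. With probability at least $1-2e^{-cN}$, one linear formula gives output weights that reproduce on the order of $N$ evenly spread samples exactly, and that approximate every $C^r$ function of $n$ variables with uniform error $O(N^{-r/n})$. There is no logarithmic loss, and no fixed hidden layer has a better order. The result also holds for many singular distributions and, with a suitable common bias, for every bounded and well separated choice of hidden weights.
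\end{abstract}

\section{Introduction}

By Cybenko's theorem \cite{cyb}, finite sums $\sum_j\theta_j g(w_j\cdot x+b_j)$ with a continuous sigmoidal $g$ are dense in the continuous functions on a cube. To obtain weights without iteration, Zaresky-Williams \cite{zw} takes an arbitrary hidden weight $\delta$ and solves $f(x)=\sigma(g(x\delta)\theta)$ for $\theta$. Since this $\theta$ depends on $x$, a sample of size $p$ produces $p$ separate networks, and nothing follows about other inputs. We ask whether one network, with $O(p)$ essentially arbitrary hidden nodes and explicit output weights, can fit the samples and be accurate everywhere.

Much is known when the hidden layer is designed for the purpose. Mhaskar \cite{mh} reached the order $N^{-r/n}$ for smooth activations by choosing weights that form finite differences. Li, Mao and Xu \cite{lmx} obtain sharp Sobolev rates for analytic activations with prescribed hidden parameters. Bi and Deng \cite{bd} construct a linear operator with the optimal $H^s$ rate and polynomially bounded coefficients.

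Random hidden layers are used to fit samples in extreme learning machines \cite{elm}. Maiorov and Meir \cite{mm} proved stochastic approximation rates that are optimal up to logarithms. Bach \cite{bach} gave $L^2$ bounds with logarithmic oversampling from an optimized distribution, and Ming and Yu \cite{my} proved spectral convergence in one dimension. The closest work is that of Fu and Wang \cite{fw}, who treat the optimal Sobolev exponent for sigmoidal networks with deterministic or independently sampled hidden parameters, using random matrix concentration.

We show that the distribution does not need to be designed at all. It is fixed independently of $N$, and it may be supported in an arbitrarily small ball or on a Cantor set. The order $N^{-r/n}$ is still attained without a logarithm, in the uniform norm, by a linear formula that interpolates the samples. To our knowledge, the rate is new in this generality even in $L^2$ and without interpolation.

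Several ideas are borrowed. Monomials are extracted by differentiating in the weights, as in \cite{mh}. A Vapnik--Chervonenkis (VC) bound replaces matrix concentration, as in the small-ball method \cite{km}. Duality is combined with propagation of smallness, as in quantitative Runge approximation \cite{rs}. Correcting a good approximant into an interpolant is also a known device; see \cite{nw}.

We give the theorem and its proof first. We then examine the assumptions, give a version without randomness, and turn to extensions and optimality.

\section{Main Theorem and Discussion}

After an affine change of variables the domain is $Q=[-1,1]^n$. We write $\|\cdot\|$ for the supremum norm on $Q$, and $\Pi_K$ for the polynomials of total degree at most $K$. The $r$-th modulus of smoothness is $\omega_r(\varphi,t)$. It tends to $0$ with $t$ for continuous $\varphi$, and is $O(t^r)$ for $\varphi\in C^r(Q)$.

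Let $g:\R\to\R$ be the continuous hidden activation. For hidden weights $\delta=(w,b)\in\R^{n+1}$ and output weights $\theta\in\R^N$, put
$$g_\delta(x)=g(w\cdot x+b),\qquad H_\theta=\sum_{j=1}^N\theta_jg_{\delta_j},\qquad V_N=\{H_\theta:\theta\in\R^N\}.$$
With output activation $\sigma$, the network computes $\sigma(H_\theta(x))$.

We assume that $g$ is real analytic and not a polynomial on some open interval $J$. For a nondegenerate compact interval $I\subset J$, let $E_j(I)>0$ be the distance in $C(I)$ from $g$ to the polynomials of degree less than $j$. Call $g$ \emph{regular} if for each such $I$ there is an integer $B\ge2$ with
$$E_{Bj}(I)\le E_j(I)^2\quad\text{for all large }j.$$
The usual smooth activations are regular with $J=\R$ (Proposition \ref{act}).

A set in $\C^l$ is \emph{pluripolar} if it is covered by countably many sets $\{u=-\infty\}$, where each $u\not\equiv-\infty$ is plurisubharmonic on a domain. Let
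$$U=\{(w,b):w\cdot x+b\in J\text{ for all }x\in Q\}.$$
Call a probability distribution $\nu$ on $\R^{n+1}$ \emph{admissible} if $\nu\ge\nu_0$ for some nonzero measure $\nu_0$ on $U$ that vanishes on pluripolar sets. When $J=\R$, every distribution with a density is admissible (Section \ref{disc}).

Finally, sample points $x_1,\dots,x_p\in Q$ have fill distance $h=\max_{x\in Q}\min_i|x-x_i|$ and separation $s=\min_{i\ne k}|x_i-x_k|$.

\subsection{Universal Function Approximation with a Random Hidden Layer}

\begin{theorem}\label{main}
Let $g$ be regular, $\nu$ admissible and $r\ge1$ an integer. There are constants $c,C>0$, depending only on $g,J,\nu,n,r$, with the following property. Draw $\delta_1,\dots,\delta_N$ independently from $\nu$, where $N\ge C$. With probability at least $1-2e^{-cN}$, the statement below holds simultaneously for all sample sets with $h\le c$ and $s\ge CN^{-1/n}$.

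Let $M$ be the $N\times p$ matrix \eqref{M}, built from the hidden layer and the sample points. For every $\varphi\in C(Q)$, the weights $\theta=M(\varphi(x_i))_{i\le p}$ satisfy
\begin{enumerate}
\item[(i)] $H_\theta(x_i)=\varphi(x_i)$ for all $i$;
\item[(ii)] $\|H_\theta\|\le C\max_i|\varphi(x_i)|$;
\item[(iii)] $\|\varphi-H_\theta\|\le C\big(\omega_r(\varphi,h)+e^{-cN^{1/n}}\|\varphi\|\big)$.
\end{enumerate}
\end{theorem}

To include the output activation of \cite{zw}, let $\sigma$ be Lipschitz on $\R$ and strictly monotone on an interval whose image contains $f(Q)$. Taking $\varphi=\sigma^{-1}\circ f$ gives the rule
$$\theta=M\big(\sigma^{-1}(f(x_i))\big)_{i\le p}.$$
Then $\sigma(H_\theta)$ equals $f$ at every sample, and its uniform error is at most $\mathrm{Lip}(\sigma)$ times the bound in (iii). For evenly spread samples, meaning $h\asymp s\asymp p^{-1/n}$, we may take $N\asymp p$. The error is then $O(N^{-r/n})$ for $\varphi\in C^r(Q)$.

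\subsubsection{Proof}

Constants may change from line to line. We use the classical inequalities of Bernstein, Markov and Jackson freely; see \cite{dl}.

Fix a compact interval $I\subset J$ so large that the compact convex set
$$T=\{(w,b):w\cdot x+b\in I\text{ for all }x\in Q\}$$
has $\nu_0(T)=2\eta>0$. Note that $\{0\}\times I\subset T$. For some $\rho>0$, the function $g$ extends to a bounded holomorphic function on the complex $\rho$-neighborhood of $I$. Using the $\ell^1$ distance on $\C^{n+1}$, let
$$\Omega=\{\zeta:\dist(\zeta,T)<\rho\},\qquad \Gamma=\{\zeta:\dist(\zeta,T)\le\rho/2\}.$$
Then $\zeta\mapsto g_\zeta(x)$ is holomorphic and bounded on $\Omega$, uniformly in $x\in Q$.

Write $E_j=E_j(I)$, and let $\pi_j$ be the polynomial attaining it. For large $j$ and each fixed $k\ge0$,
\begin{equation}\label{bern}
E_j\le e^{-cj},\qquad \|g-\pi_j\|_{C^k(I)}\le C_kE_j^{1/2}.
\end{equation}
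The first bound is Bernstein's theorem. For the second, write $g-\pi_j=\sum_{i\ge j}(\pi_{i+1}-\pi_i)$. Markov's inequality bounds the $C^k$ norm of the $i$-th term by $C_ki^{2k}E_i\le C_ki^{2k}e^{-ci/2}E_j^{1/2}$, which is summable.

\paragraph{Step 1: smallness spreads.}

\begin{lemma}\label{spread}
Let $\Omega\subset\C^l$ be any domain, $\Gamma\subset\Omega$ a nonempty compact set, and $\nu_0$ a finite measure on $\Omega$ vanishing on pluripolar sets. For each $\eta>0$ there is $\gamma>0$ such that, for every holomorphic $F$ on $\Omega$ with $|F|\le1$ and every $\varepsilon\in(0,1)$,
$$\nu_0\{|F|\le\varepsilon\}\ge\eta\quad\Longrightarrow\quad\max_\Gamma|F|\le\varepsilon^\gamma.$$
\end{lemma}

\begin{proof}
Otherwise there is a counterexample $(F_k,\varepsilon_k)$ for each $\gamma=2^{-k}$. The functions
$$v_k=2^k\log|F_k|\,/\,|\log\varepsilon_k|$$
are plurisubharmonic and nonpositive, and $\max_\Gamma v_k>-1$. A sequence of nonpositive subharmonic functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{hor}. No subsequence of $(v_k)$ satisfies the first alternative, so $(v_k)$ is bounded in $L^1_{\rm loc}$.

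Hence $u=\sum_k2^{-k}v_k$ is locally integrable. It is plurisubharmonic because its partial sums decrease. The $k$-th term is at most $-1$ on $\{|F_k|\le\varepsilon_k\}$. The points lying in infinitely many of these sets have $\nu_0$-measure at least $\eta$, and $u=-\infty$ at each of them. This contradicts the assumption on $\nu_0$.
\end{proof}

\paragraph{Step 2: random weights detect large values.}

\begin{lemma}\label{net}
Let $\mathcal F\subset C(T)$ be a linear space of dimension at most $D$, where $D\ge1$. If $N\ge CD$, then with probability at least $1-2e^{-\eta N/8}$ the following holds for all $\psi\in\mathcal F$ and $t>0$. If $|\psi(\delta_j)|\le t$ whenever $\delta_j\in T$, then $\nu\{\delta\in T:|\psi(\delta)|>t\}\le\eta$.
\end{lemma}

\begin{proof}
The sets $\{\delta\in T:\psi(\delta)>1\}$, $\psi\in\mathcal F$, have VC dimension at most $D$. Indeed, any $D+1$ points $z_i\in T$ satisfy a nontrivial relation $\sum a_i\psi(z_i)=0$ on $\mathcal F$, where we may assume $\sum a_i\ge0$. Cutting out exactly the points with $a_i>0$ would give $0<\sum a_i(\psi(z_i)-1)\le0$.

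We use the $\varepsilon$-net bound \cite{behw}. For a class of VC dimension at most $D$ and $N\ge\max(D,8/\varepsilon)$, the probability that some set of measure greater than $\varepsilon$ contains no sample is at most $2(2eN/D)^D2^{-\varepsilon N/2}$. For $\varepsilon=\eta/2$ and $N\ge CD$ this is at most $2e^{-\eta N/8}$. Outside that event, apply the conclusion to $\psi/t$ and $-\psi/t$.
\end{proof}

\paragraph{Step 3: the network nearly contains $\Pi_K$.}

\begin{lemma}\label{dual}
There are constants $A\ge1$ and $C$ with the following property. Let $K\ge C$, $\tau=E_K$ and $\lambda=\tau^A$. Let $X\subset Q$ be compact. Suppose that each function $\delta\mapsto g_\delta(x)$, $x\in X$, is within distance $\lambda$ of $\mathcal F$ in $C(T)$, and that the event of Lemma \ref{net} occurs. Then for each $P\in\Pi_K$ with $\|P\|\le1$ there is $\theta^*$, supported on $\{j:\delta_j\in T\}$, such that
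$$\max_X|P-H_{\theta^*}|\le\tau,\qquad|\theta^*|_1\le\tau/\lambda.$$
\end{lemma}

\begin{proof}
For a signed measure $\mu$ on $X$, with total variation $\|\mu\|$, put
$$F_\mu(\zeta)=\int g_\zeta\,d\mu,\qquad\beta(\mu)=\max_{j:\,\delta_j\in T}|F_\mu(\delta_j)|,$$
where an empty maximum is $0$.

Suppose first that $\|\mu\|\le1$ and $\beta(\mu)\le\lambda$. Distance to $\mathcal F$ is a continuous seminorm, so some $\psi\in\mathcal F$ has $|F_\mu-\psi|\le\lambda$ on $T$. Lemma \ref{net} with $t=2\lambda$ shows that $|F_\mu|\le3\lambda$ on a subset of $T$ of $\nu_0$-measure at least $2\eta-\eta=\eta$. Applying Lemma \ref{spread} to a fixed multiple of $F_\mu$ gives
\begin{equation}\label{small}
\max_\Gamma|F_\mu|\le C\lambda^\gamma.
\end{equation}
This bound holds near $w=0$, even if $\nu$ gives no mass to small weights.

For $b\in I$ and a multi-index $\alpha$ with $|\alpha|=j$,
$$\partial_w^\alpha F_\mu(0,b)=g^{(j)}(b)\int x^\alpha\,d\mu.$$
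Cauchy's estimate on the polydisc of radius $\rho/(2n)$, together with $\alpha!\le j!$, gives
\begin{equation}\label{cauchy}
\frac{|g^{(j)}(b)|}{j!}\,\Big|\int x^\alpha d\mu\Big|\le C^{j+1}\lambda^\gamma.
\end{equation}
By Taylor's theorem, $\tau\le E_j\le(|I|/2)^j\max_I|g^{(j)}|/j!$ for $j\le K$. Choosing $b$ to attain this maximum, we get $|\int x^\alpha d\mu|\le C^K\tau^{-1}\lambda^\gamma$ for $|\alpha|\le K$.

The absolute values of the monomial coefficients of $P$ sum to at most $C^K$, by Bernstein's growth inequality in each variable and Cauchy's estimate. Since $\tau\le e^{-cK}$, there is a constant $a$, independent of $A$, such that
$$\Big|\int P\,d\mu\Big|\le C^K\tau^{-1}\lambda^\gamma\le\tau^{A\gamma-a}.$$
Choose $A\ge1$ with $A\gamma-a\ge1$. By homogeneity, every signed measure $\mu$ on $X$ now satisfies
$$\Big|\int P\,d\mu\Big|\le\tau\|\mu\|+\frac\tau\lambda\,\beta(\mu).$$
The right side is the support function of the set of all $u+H_\theta\in C(X)$ with $\max_X|u|\le\tau$, $|\theta|_1\le\tau/\lambda$ and $\theta$ supported as required. This set is convex. It is also closed, being the sum of a closed ball and a compact set. By the Hahn--Banach theorem it contains $P$.
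\end{proof}

\paragraph{Step 4: a formula for the weights of a polynomial.}

Iterating the regularity condition gives an integer $B\ge2$ with
\begin{equation}\label{reg}
E_{BK}\le E_K^{2A}=\lambda^2
\end{equation}
for all large $K$. Set $K=\lfloor c_0N^{1/n}\rfloor$ and $L=BK$. Expand $\pi_L(w\cdot x+b)$ in monomials of $x$, and let $\mathcal F$ be spanned by the coefficients, viewed as functions of $(w,b)\in T$. This space has dimension at most $(L+1)^n$, and it approximates each $\delta\mapsto g_\delta(x)$ within $E_L\le\lambda$. For a small constant $c_0\le1$, Lemmas \ref{net} and \ref{dual} therefore apply with $X=Q$. We work from now on in the event of Lemma \ref{net}. It involves neither the target function nor the sample points.

Let $Z$ be the tensor Chebyshev grid with $(L+1)^n$ points. The Lebesgue constant bound for these nodes gives $\|P\|\le CL^n\max_Z|P|$ on $\Pi_L$. Let $G$ be the matrix $(g_{\delta_j}(z))_{z\in Z,\,j\le N}$, with the columns for $\delta_j\notin T$ replaced by zero. Define a linear map $R:\Pi_K\to\R^N$ by
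$$RP=(G^{\top}G+\lambda^2\,\mathrm{Id})^{-1}G^{\top}(P|_Z).$$
We claim that for each fixed $k\ge0$,
\begin{equation}\label{repro}
\|P-H_{RP}\|_{C^k(Q)}\le C_ke^{-cK}\|P\|,\qquad|RP|_1\le CE_K^{-A}\|P\|.
\end{equation}

Let $\|P\|\le1$. The vector $\theta=RP$ is supported on $\{j:\delta_j\in T\}$ and minimizes
$$\big|G\theta-P|_Z\big|_2^2+\lambda^2|\theta|_2^2.$$
At $\theta^*$ this expression is at most $(\#Z+1)\tau^2$. Both $\#Z$ and $N$ are $O(K^n)$, so
$$\max_Z|P-H_\theta|\le CK^{n/2}\tau,\qquad|\theta|_1\le CK^n\tau/\lambda.$$
The second bound in \eqref{repro} follows.

Now put $P_\theta=\sum_j\theta_j\pi_L(w_j\cdot x+b_j)\in\Pi_L$. By \eqref{bern} and \eqref{reg},
$$\|H_\theta-P_\theta\|_{C^k(Q)}\le C_k|\theta|_1\lambda\le C_kK^n\tau.$$
Thus the polynomial $P-P_\theta$ is $O(K^n\tau)$ on $Z$, and hence $O(K^{2n}\tau)$ on $Q$. Markov's inequality bounds its $C^k$ norm by $C_kK^{2n+2k}\tau$. Since $\tau\le e^{-cK}$, this proves \eqref{repro}.

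\paragraph{Step 5: from samples to weights.}

We need three standard linear operators.

First, let $\mathcal V$ be the tensor de la Vall\'ee Poussin mean of order $\lfloor K/(2n)\rfloor$ for Chebyshev expansions. It maps bounded Borel functions on $Q$ into $\Pi_K$ and has norm at most $3^n$. Jackson's theorem, applied in each variable, gives
\begin{equation}\label{jack}
\|\varphi-\mathcal V\varphi\|\le C\omega_r(\varphi,1/K)\qquad(\varphi\in C(Q)).
\end{equation}

Second, divide $Q$ into congruent cubes $\Delta$ of side between $C_0h$ and $2C_0h$. In each cube keep a maximal $h$-separated subset of the sample points. It has boundedly many elements, and each point of $\Delta$ is within $(\sqrt n+2)h$ of one of them. For $C_0=C_0(n,r)$ large, Markov's inequality shows that a polynomial in $\Pi_{r-1}$ is bounded on $\Delta$ by twice its largest absolute value at the kept points.

For $y\in\R^p$, define $Sy$ on $\Delta$ as the least squares fit from $\Pi_{r-1}$ to the data at these points, with shared faces assigned to one cube. Then $\|Sy\|\le C|y|_\infty$, and $S$ reproduces $\Pi_{r-1}$ on each cube. Whitney's inequality \cite{dek} says that the distance in $C(\Delta)$ from $\varphi$ to $\Pi_{r-1}$ is at most $C\omega_r(\varphi,\operatorname{diam}\Delta)$. Therefore
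\begin{equation}\label{whit}
\|\varphi-Sy\|\le C\omega_r(\varphi,h)\qquad\text{for }y=(\varphi(x_i))_{i\le p}.
\end{equation}

Third, let $\Psi y(x)=\sum_iy_i(1-2|x-x_i|/s)_+$. This function interpolates $y$, is bounded by $|y|_\infty$, and has Lipschitz constant at most $2|y|_\infty/s$.

Put $\Phi=(g_{\delta_j}(x_i))_{i\le p,\,j\le N}$, $M_0=R\mathcal VS$ and $M_1=R\mathcal V\Psi$. The matrix of the algorithm is
\begin{equation}\label{M}
M=M_0+M_1(\Phi M_1)^{-1}(\mathrm{Id}-\Phi M_0).
\end{equation}
To see that the inverse exists, use \eqref{repro}, \eqref{jack} and $\omega_r\le2^{r-1}\omega_1$:
$$|\Phi M_1y-y|_\infty\le\|H_{M_1y}-\Psi y\|\le C\Big(e^{-cK}+\frac1{Ks}\Big)|y|_\infty\le\tfrac12|y|_\infty.$$
The last inequality holds once $N$ and $sN^{1/n}$ exceed a suitable constant. So the inverse has norm at most $2$ on $\ell^\infty$.

Now $\Phi M=\mathrm{Id}$, which is (i). Both $H_{M_0y}$ and $H_{M_1y}$ have norm at most $C|y|_\infty$, which gives (ii).

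For (iii), note that $1/K\le s\le2h$; the second inequality holds because the midpoint of a closest pair is at distance at least $s/2$ from every sample. With $y=(\varphi(x_i))_{i\le p}$, estimates \eqref{repro}--\eqref{whit} give
\begin{align*}
\|\varphi-H_{M_0y}\|&\le\|\varphi-\mathcal V\varphi\|+3^n\|\varphi-Sy\|+Ce^{-cK}\|\varphi\|\\
&\le C\big(\omega_r(\varphi,h)+e^{-cK}\|\varphi\|\big).
\end{align*}
The same quantity bounds $|y-\Phi M_0y|_\infty$. Up to a constant, it therefore bounds the contribution of the second term in \eqref{M}. This proves (iii). \qed

\subsubsection{Discussion of Theorem and Assumptions}\label{disc}

Admissibility is a mild condition. Any product of $\sigma$-finite measures on $\R$ that vanish on polar sets vanishes on pluripolar sets. To check this, let $u$ be plurisubharmonic on a polydisc in $\C^l$ and finite at $z^0$. By induction on $l$, the value $u(z',z_l^0)$ is finite for almost every real $z'$. For such $z'$ the set $\{u(z',\cdot)=-\infty\}$ is polar, and Fubini's theorem completes the induction.

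Both Lebesgue measure and the middle-thirds Cantor measure vanish on polar sets. For $J=\R$ we may therefore use any distribution with a nonzero absolutely continuous part, or independent Cantor-distributed coordinates. A nondegenerate Gaussian is admissible for every $J$.

Regularity can be checked from the following two conditions.

\begin{proposition}\label{act}
The activation $g$ is regular if its restriction to $J$ satisfies either of these conditions:
\begin{enumerate}
\item[(a)] $g$ or $g'$ extends to a meromorphic function on $\C$ with at least one pole;
\item[(b)] $g$ extends to an entire function $\sum a_lz^l$ with $|a_l|\le l^{-cl}$ for large $l$, and for each large $j$ some $l\in[j,2j]$ has $|a_l|\ge l^{-Cl}$.
\end{enumerate}
In case (a), $E_j(I)\ge e^{-Cj}$ for large $j$.
\end{proposition}

\begin{proof}
Fix $I$. The polynomials $\pi_j$ are uniformly bounded on $I$, so they and their first derivatives are $O(C^j)$ on any fixed bounded subset of $\C$.

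In case (a), let $g^{(k)}$, $k\in\{0,1\}$, have a pole of order $l$ at $z_0$. Take a bounded domain on which $g^{(k)}$ is holomorphic and bounded, and which contains $I$ and a small circle about $z_0$. By \eqref{bern} and Lemma \ref{spread}, with Lebesgue measure on $I$, we have $|g^{(k)}-\pi_j^{(k)}|\le C^jE_j^{\gamma/2}$ on that circle. The integral of $(z-z_0)^{l-1}(g^{(k)}-\pi_j^{(k)})$ around it is a nonzero constant independent of $j$. Hence $e^{-Cj}\le E_j\le e^{-cj}$, which implies regularity.

In case (b), truncating the series gives $E_j\le j^{-c'j}$. Lemma \ref{spread} on a large disc gives $|g-\pi_j|\le C^jE_j^\gamma$ on the unit circle. Cauchy's estimate then gives $|a_l|\le C^jE_j^\gamma$ for $l\ge j$. Hence $E_j\ge j^{-C'j}$, and regularity follows.
\end{proof}

Case (a) contains the logistic sigmoid, tanh, arctan, softplus, SiLU and Mish, as well as softsign with $J=(0,\infty)$. Case (b) contains the exponential, the sine, the Gaussian, erf and GELU, as well as ELU with $J=(-\infty,0)$.

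ReLU has to be excluded. On a line, a ReLU network is a linear spline with at most $N$ knots, so its error for the function $t^2$ is at least $cN^{-2}$. This contradicts (iii) for $r>2n$.

Regularity was used only in \eqref{reg}. For \emph{every} analytic non-polynomial $g$ and every integer $B>2A$, that inequality holds for infinitely many $K$. Otherwise $\log(1/E_{B^iK})\le(2A)^i\log(1/E_K)$ for some large $K$ and all $i$, contrary to \eqref{bern}. So Theorem \ref{main} holds for every such $g$ along an infinite sequence of widths. To cover all widths, analyticity alone is insufficient.

\begin{proposition}
Let $n=1$, let $\nu$ be uniform on $[\frac12,1]\times[2,3]$, and let $\varphi(x)=e^x$. For any sequence $t_N\to0$ there is an entire non-polynomial $g$ such that, almost surely, $\dist(\varphi,V_N)>t_N$ for infinitely many $N$.
\end{proposition}

\begin{proof}
We construct $g(t)=\sum_k\varepsilon_kt^{d_k}$, with $d_k$ increasing and $0<\varepsilon_k\le1/d_k!$. Given the $k$-th partial sum $g_k$, let $\beta_k>0$ be the distance from $\varphi$ to $\Pi_{d_k}$ in $C[-1,0]$. Choose $N_k>N_{k-1}$ with $t_{N_k}<\beta_k/4$.

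For the activation $g_k(t)+\varepsilon t^d$ with $\varepsilon>0$, every $v\in V_{N_k}$ has the form
$$v=P+u,\qquad P\in\Pi_{d_k},\qquad u=\sum_{j\le N_k}a_j\big(1-\xi_j(1-x)\big)^d.$$
Here $a_j$ is a nonzero multiple of $\theta_j$, and the numbers $\xi_j=w_j/(w_j+b_j)\in[\frac17,\frac13]$ are almost surely distinct.

Fix such a draw and let $d\to\infty$. At $x=1-t/d$, the powers converge uniformly for $t\in[0,1]$ to the independent functions $e^{-\xi_jt}$. Thus $\sum|a_j|=O(\|u\|)$, and so $\max_{[-1,0]}|u|=O((6/7)^d\|u\|)$. Equivalence of norms on $\Pi_{d_k}$ gives
$$\|u\|\le\|v\|+\|P\|\le O(\|v\|)+o(\|u\|),$$
so $\|u\|=O(\|v\|)$. Hence, for large $d$, the hidden nodes are linearly independent, and each $v$ is within $o(\|v\|)$ of $\Pi_{d_k}$ on $[-1,0]$. A best approximant has norm at most $2\|\varphi\|$, so $\dist(\varphi,V_{N_k})>\beta_k/2$. None of these estimates depends on $\varepsilon$.

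Choose $d_{k+1}$ so that independence and this distance bound hold with probability at least $1-2^{-k}$, and then choose $\varepsilon_{k+1}$. The distance to the span of independent functions varies continuously with those functions. If all later terms are required to be small enough on $[1,4]$, the distance for the final $g$ therefore exceeds $\beta_k/4$ with probability at least $1-2^{1-k}$. Each $\varepsilon_k$ is subject to only finitely many such requirements. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsubsection{Alternative Statement of Theorem}

In \cite{zw} the hidden weight may be any number. A single network cannot allow this much freedom when $n\ge2$, since parallel weight vectors produce a function of one variable. With a suitable bias, however, separation is enough.

\begin{theorem}\label{det}
Let $g$ be regular with $J=\R$. Suppose that $g^{(j)}(b)\ne0$ for all $j\ge0$, and that for each nondegenerate compact interval $I$ there is $a>0$ with
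\begin{equation}\label{bias}
|g^{(j)}(b)|/j!\ge E_j(I)^a\quad\text{for all large }j.
\end{equation}
Fix $\Lambda,\kappa>0$. Then the conclusion of Theorem \ref{main} holds for \emph{every} hidden layer $\delta_j=(w_j,b)$ with
$$w_j\in[-\Lambda,\Lambda]^n,\qquad|w_i-w_j|\ge\kappa N^{-1/n}\quad(i\ne j).$$
The constants depend only on $g,b,\Lambda,\kappa,n,r$. For tanh and the logistic sigmoid, almost every $b$ satisfies the assumptions.
\end{theorem}

\begin{proof}
We repeat the proof with $w$ as the only parameter. Take $T=[-\Lambda-\kappa,\Lambda+\kappa]^n$, an interval $I$ containing $w\cdot x+b$ for all $w\in T$ and $x\in Q$, and Lebesgue measure on $T$ as $\nu_0$. Define $\Omega,\Gamma\subset\C^n$ as before. Lemma \ref{net} is replaced by a volume argument in the spirit of Yomdin's discrete Remez inequality \cite{yom}.

Let $\|\mu\|\le1$ and $\beta(\mu)\le\lambda$. The polynomial $\psi(w)=\int\pi_L(w\cdot x+b)\,d\mu$ has degree less than $L$, is within $\lambda$ of $F_\mu$ on $T$, and satisfies $|\psi(w_j)|\le2\lambda$. The open balls of radius $t=\kappa N^{-1/n}/2$ about the $w_j$ are disjoint and lie in $T$. Their total volume is a constant, which we call $2\eta$.

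Wongkew's theorem \cite{won} implies that, for $Lt\le1$, the $2t$-neighborhood of the zeros in $T$ of a nonzero polynomial of degree at most $2L$ has volume at most $CLt$. Apply this to $\psi^2-9\lambda^2$. If $c_0$ is small, the balls meeting its zero set have total volume at most $\eta$. On each remaining ball, connectedness gives $|\psi|<3\lambda$.

Thus $|F_\mu|\le4\lambda$ on a set of volume at least $\eta$, and Lemma \ref{spread} gives \eqref{small} and \eqref{cauchy}. The assumptions on $b$ give $|g^{(j)}(b)|/j!\ge E_K^a$ for all $j\le K$ once $K$ is large. This replaces the use of Taylor's theorem. After enlarging $A$, the rest of Steps 3--5 is unchanged.

For tanh, write $i\pi/2-b=\varrho e^{i\vartheta}$. Subtracting the two nearest poles, which have residue $1$, gives
$$g^{(j)}(b)/j!=-2\varrho^{-j-1}\cos((j+1)\vartheta)+O(\varrho_1^{-j})$$
for some $\varrho_1>\varrho$. By the Borel--Cantelli lemma, almost every $\vartheta$ satisfies $|\cos(j\vartheta)|\ge j^{-2}$ for all large $j$. Together with \eqref{bern}, this gives \eqref{bias} for almost every $b$. The zeros of all the derivatives form a countable set. The logistic sigmoid equals $(1+\tanh(t/2))/2$, so it is covered too.
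\end{proof}

\subsection{Extension to derivatives and analytic functions}

The hidden layers of Theorems \ref{main} and \ref{det} also attain the optimal Sobolev orders. For integers $0\le k\le r$ and $1\le q\le\infty$,
$$\inf_{H\in V_N}\|\varphi-H\|_{W^{k,q}(Q)}\le CN^{-(r-k)/n}\|\varphi\|_{W^{r,q}(Q)}.$$
Indeed, extend $\varphi$ to a Sobolev function supported in $(-\frac32,\frac32)^n$, substitute $2\cos t$ for each coordinate, and take trigonometric de la Vall\'ee Poussin means. This classical construction gives $P\in\Pi_K$ with $\|\varphi-P\|_{W^{k,q}(Q)}\le CK^{k-r}\|\varphi\|_{W^{r,q}(Q)}$. Nikolskii's inequality gives $\|P\|\le CK^{2n}\|P\|_{L^q(Q)}$, and the exponential factor in \eqref{repro} absorbs this power of $K$.

If $\varphi$ is analytic near $Q$, its distance to $\Pi_K$ is $O(e^{-cK})$. Then \eqref{repro} gives $\dist(\varphi,V_N)=O(e^{-cN^{1/n}})$, with constants depending on $\varphi$.

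\subsection{Extension to lower dimensional compact subsets}

A random hidden layer also adapts to the dimension of the domain, with no change to its distribution.

\begin{theorem}
Let $g$ be regular, $\nu$ admissible, $d\ge1$, and $X\subset Q$ compact. Suppose that $\dim(\Pi_L|_X)=O(L^d)$, as holds when $X$ lies in an algebraic variety of dimension $d$. Alternatively, suppose that $g$ satisfies Proposition \ref{act}(a) and that $X$ is covered by the images of finitely many maps $\chi:[-1,1]^d\to Q$, each analytic near $[-1,1]^d$.

Then for large $N$, with probability at least $1-2e^{-cN}$, every $\varphi\in C(Q)$ satisfies
$$\inf_{H\in V_N}\max_X|\varphi-H|\le C\big(\omega_r(\varphi,N^{-1/d})+e^{-cN^{1/d}}\|\varphi\|\big).$$
The constants may also depend on $X$.
\end{theorem}

\begin{proof}
In the first case, take $L=BK$ as in \eqref{reg} and expand $\pi_L(w\cdot x+b)$ in a basis of $\Pi_L|_X$.

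In the second case, $u\mapsto g_\delta(\chi(u))$ is holomorphic and bounded on a fixed complex neighborhood of $[-1,1]^d$, uniformly in $\delta\in T$. Truncating its Chebyshev expansion at coordinate degree $L$ leaves an error $Ce^{-cL}$. Since $E_K\ge e^{-CK}$, this is at most $\lambda$ when $L$ is a large constant multiple of $K$.

In either case the coefficients, as functions of $\delta$, span a space $\mathcal F$ of dimension $O(K^d)$ that meets the hypothesis of Lemma \ref{dual}. Take $K=\lfloor c_0N^{1/d}\rfloor$, apply Lemmas \ref{net} and \ref{dual} to a multiple of $\mathcal V\varphi$, and use \eqref{jack}.
\end{proof}

\subsection{Extension to vector valued functions}

The matrix $M$ does not depend on the target. For $f=(f_1,\dots,f_m)$, with output activations $\sigma_1,\dots,\sigma_m$ as above, assign to the $k$-th output the weights
$$\theta^{(k)}=M\big(\sigma_k^{-1}(f_k(x_i))\big)_{i\le p}.$$
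Each coordinate is interpolated and obeys its own error bound. Neither the number of hidden nodes nor the probability of failure grows with $m$.

\subsection{Approximation vs. perfect reconstruction}

Reconstruction is exact at the samples. Between them, the order $N^{-r/n}$ is the best possible for any hidden layer chosen independently of the target, whatever its activation.

We recall the standard argument. Choose $N+1$ points $z_i\in Q$ separated by $cN^{-1/n}$. Some functional $\sum a_iH(z_i)$ with $\sum|a_i|=1$ vanishes on $V_N$. Place disjoint smooth bumps of height $c'N^{-r/n}\operatorname{sign}(a_i)$ at these points. Their sum $\varphi$ has $\|\varphi\|_{C^r}\le1$, and the functional shows that $\dist(\varphi,V_N)\ge c'N^{-r/n}$.

In the limit, countably many hidden nodes recover every continuous function. The failure probabilities in Theorem \ref{main} are summable. For almost every infinite sequence of hidden weights, the networks computed from grids of spacing $CN^{-1/n}$ therefore converge uniformly to $\varphi$, for all $\varphi\in C(Q)$ at once.

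\subsection{Strengths and Weaknesses}

The algorithm keeps the features sought in \cite{zw}: zero training loss, no iteration, and a number of hidden nodes proportional to the number of evenly spread samples. It also controls the overfitting anticipated there. By (ii) and linearity, changing the values $\varphi(x_i)$ by at most $\varepsilon$ changes $H_\theta$ by at most $C\varepsilon$ on the whole cube.

The main cost is the size of the output weights. For activations of type (a), estimate \eqref{repro} gives $|\theta|_1\le e^{CN^{1/n}}\|\varphi\|$, so high precision arithmetic is needed. The designed layers of \cite{bd} are better in this respect.

For hidden weights confined to $T$, such growth is unavoidable. The function $\cos(\pi Kt)$ of the first coordinate has distance $1$ from $\Pi_{K-1}$, by counting sign changes, whereas $H_\theta$ is within $|\theta|_1E_K$ of $\Pi_{K-1}$. An error of at most $\frac12$ therefore forces $|\theta|_1\ge1/(2E_K)\ge\frac12e^{cK}$. Bound (iii) with $h\asymp N^{-1/n}$ requires this accuracy when $K$ is a small multiple of $N^{1/n}$.

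Two limitations remain. The constants, including those used to set $K$, $L$ and $\lambda$, come partly from a compactness argument and are not computed here. Also, regularity and admissibility are only shown to be sufficient. For instance, Theorem \ref{main} says nothing about weights constrained to lie exactly on a sphere.

\section{Conclusion}

For the usual smooth activations, the hidden layer of a shallow network can be drawn from essentially any fixed distribution, or chosen as any bounded, well separated set of weights with a suitable bias. One linear formula then interpolates the data and approximates continuous functions at the best order available to a fixed hidden layer. An exact description of the activations and distributions with this property remains open.

\end{document}
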